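# Lexicographic refinements in possibilistic decision trees: a short proof of a corrected expected utility representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben Amor, El Khalfi, Fargier and Sabbadin introduced two lexicographic criteria for possibilistic decision problems with a finite horizon and a finite scale. Their representation theorem states that both criteria are expected utilities. We show that it is false as printed, because normalizing each chance node separately can change the ranking of policies. We then give a short proof of a corrected theorem, for both criteria and for every positive transformation of the scale that meets their growth condition. The correction either rescales the utility of each leaf or adds one outcome to each chance node. The proof applies one elementary inequality twice, first to degrees and then to trajectories. Completeness, transitivity, strict monotonicity and Pareto efficiency in decision trees follow as corollaries.

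*Keywords:* Possibilistic decision trees; Markov decision processes; Lexicographic comparisons; Expected utility

## 1. Introduction

Expected utility (EU) is the reference model for decision under uncertainty, but it needs numerical probabilities and utilities. When the information is only ordinal, one may use the optimistic and pessimistic utilities of Dubois and Prade [1], which extend to multi-stage problems [2]. These criteria are built from min and max alone. They therefore leave many decisions tied, a weakness known as the *drowning effect*.

Fargier and Sabbadin [3] broke these ties in one-stage problems by nesting the leximin and leximax orderings [4]. They showed that the resulting criteria are expected utilities with big-stepped probabilities. Dubois and Fargier [5] developed similar numerical encodings for Sugeno integrals. Weng [6] applied lexicographic comparisons to compound lotteries, merging repeated entries. Ben Amor, El Khalfi, Fargier and Sabbadin [7,8] treated decision trees (DTs) and finite-horizon Markov decision processes (MDPs). They first show that their two criteria are well-behaved refinements [8, Propositions 1 and 2], and then state the EU representation [8, Propositions 4 and 6].

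This paper gives a simpler route to these results. The representation needs a correction, since its printed form fails on a tree with four leaves. The corrected form keeps the generality of the original: any finite scale, horizon and branching factor, both criteria, and ties as well as strict preferences. It holds for every transformation of the scale allowed in [8] that does not vanish at 0, and this restriction cannot be dropped.

Three changes shorten the argument.

- After taking logarithms, comparing two trajectories and comparing two policies become instances of the same lemma. The conclusion of the first instance is exactly the hypothesis of the second.
- Normalization is postponed to the end. The local transformations of [8] and their upper and lower envelopes then play no part in any inequality.
- The numerical representation is proved first. It replaces the separate case analyses that [8] gives for transitivity, monotonicity and efficiency.

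The use of sums of products of big-stepped numbers is due to [3], and the growth condition for horizon $h$ is due to [8].

Section 2 fixes the definitions and gives the counterexample. Section 3 represents the criteria by sums of products, and Section 4 turns these sums into expected utilities. Section 5 draws the consequences. The proofs of the propositions are in the Appendix and use no outside result.

## 2. Background and problematic

### 2.1. Possibilistic decision trees and Markov decision processes

Degrees belong to a finite scale $L=\{0=\alpha_0<\dots<\alpha_l=1\}$, closed under $\alpha\mapsto1-\alpha$. A possibilistic DT is a finite rooted tree in which decision nodes and chance nodes alternate. Each edge $e$ leaving a chance node has a possibility $\pi_e\in L$, and each leaf has a utility in $L$. As in [8], all paths from the root to a leaf have the same length. We write $h\geq1$ for the number of chance nodes on such a path, $b$ for a bound on the number of edges leaving a chance node, and $M=b^h$.

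A *policy* $\delta$ selects one edge at each decision node that it reaches. We identify it with its set of *trajectories*, the root-to-leaf paths compatible with these choices. There are at most $M$ of them. The *line* of a trajectory $\tau$ is the vector $(\pi_1,\dots,\pi_h,u_\tau)$ of its possibilities and final utility. The qualitative utilities are

$$u_{opt}(\delta)=\max_{\tau\in\delta}\min(\pi_1,\dots,\pi_h,u_\tau),\qquad u_{pes}(\delta)=\min_{\tau\in\delta}\max(1-\pi_1,\dots,1-\pi_h,u_\tau).$$

We write $\delta_N$ for the restriction of $\delta$ to the subtree rooted at a node $N$ that it reaches. The tree $DT^{inv}$ is obtained by replacing each leaf utility $u$ with $1-u$.

A finite-horizon possibilistic MDP with a given initial state unfolds into a DT whose nodes are histories. Its policies are compared in that tree.

### 2.2. Lexicographic comparisons

Take two lists of equal length over a totally ordered set. The ordering $\succeq_{lmax}$ sorts both in decreasing order and prefers the one with the larger entry at the first difference. The ordering $\succeq_{lmin}$ does the same after sorting in increasing order. In both cases, two lists are tied exactly when one is a permutation of the other. The criteria of [8] are the following.

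- The optimistic criterion $\succeq_{lmax(lmin)}$ ranks lines by $\succeq_{lmin}$. It compares two policies by applying $\succeq_{lmax}$ to their lists of lines.
- The pessimistic criterion $\succeq_{lmin(lmax)}$ ranks the vectors $(1-\pi_1,\dots,1-\pi_h,u_\tau)$ by $\succeq_{lmax}$. It compares two policies by applying $\succeq_{lmin}$ to their lists of such vectors.

Lists are brought to equal length with *blanks*. A blank ranks below every line in the optimistic case and above every vector in the pessimistic case. This is the padding by all-0 and all-1 lines of [8, Section 4.1], with padding kept distinct from real trajectories. Remark 1 discusses the other possible readings.

### 2.3. The normalization problem

The construction of [8] starts from a map $\phi:L\to[0,1]$ and normalizes it at each chance node $C_j$ into a map $\phi_j$. With $\phi^-$ and $\phi^+$ the pointwise minimum and maximum of $\phi$ and all the $\phi_j$, it requires

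$$\phi^-(\alpha)^{h+1}>M\,\phi^+(\alpha')\quad\text{whenever }\alpha>\alpha'.\tag{R'}$$

Proposition 4 of [8] asserts that EU on the same graph, with probabilities $\phi_j(\pi_e)$ and utilities $\phi(u)$, represents $\succeq_{lmax(lmin)}$. Proposition 6 asserts the same for $\succeq_{lmin(lmax)}$, with another function of $u$ as utility.

**Example 1.** Let $L=\{0,\frac12,1\}$, $h=1$ and $b=2$. The root offers two actions, whose lines $(\pi,u)$ are

$$\delta:\ (1,1),\ (1,1),\qquad\qquad\delta':\ (1,1),\ (\tfrac12,1).$$

Then $\delta\succ_{lmax(lmin)}\delta'$ and $\delta'\succ_{lmin(lmax)}\delta$. But all four leaves have the same utility degree. If the numerical utility is a function of that degree, the two policies have the same EU, whatever the probabilities.

Condition (R') can be met here. Take $\phi(1)=1$, $\phi(\frac12)=\frac1{10}$ and $\phi(0)=\frac1{1000}$. The local maps are $\phi/2$ and $\phi/1.1$, so $\phi^-=\phi/2$ and $\phi^+=\phi$. The condition reduces to $\frac14>\frac15$ and $\frac1{400}>\frac1{500}$.

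Both printed propositions are therefore false. The proof in [8] treats the normalizing factors as equal along different trajectories, and they need not be. The example also shows that no choice of numbers can repair the statement: either the graph must change, or the utility of a leaf must depend on more than its degree. We shall see that either change suffices. The weaker Proposition 3 of [8], which says only that this EU refines $u_{opt}$, is not contradicted.

## 3. Lexicographic comparisons as sums of products

Fix a map $\phi:L\to(0,1]$ such that

$$\phi(\alpha)^{h+1}>M\,\phi(\alpha')\quad\text{whenever }\alpha>\alpha'.\tag{R}$$

Condition (R') implies (R), since $\phi^-\le\phi\le\phi^+$. Such a map always exists. For instance, take

$$\phi(\alpha_i)=(M+1)^{-c_i},\qquad c_i=(h+2)^{l-i}.\tag{1}$$

It satisfies (R) because $c_j\geq(h+1)c_i+1$ for $j<i$.

Define the *weight* of a trajectory and the *value* of a policy by

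$$w(\tau)=\phi(\pi_1)\cdots\phi(\pi_h)\,\phi(u_\tau),\qquad V(\delta)=\sum_{\tau\in\delta}w(\tau).$$

Let $V^{inv}$ be the value computed in $DT^{inv}$.

**Proposition 1.** *If $\phi:L\to(0,1]$ satisfies (R), then for all policies $\delta,\delta'$,*

$$\delta\succeq_{lmax(lmin)}\delta'\iff V(\delta)\geq V(\delta'),$$
$$\delta\succeq_{lmin(lmax)}\delta'\iff V^{inv}(\delta)\leq V^{inv}(\delta').$$

Since $\phi\le1$, condition (R) for horizon $h$ implies (R) for every smaller horizon. The same $\phi$ therefore works in all subtrees.

Condition (R) already forces $\phi(\alpha)>0$ for $\alpha>0$. Positivity at 0 is also needed. Without it, the lists $(1,1),(1,0)$ and $(1,1),(\frac12,0)$ would have the same value, although the first is strictly better for $\succeq_{lmax(lmin)}$.

## 4. Lexicographic comparisons and expected utility

It remains to write $V$ as an expectation. For a chance node $C$, let $Z_C$ be the sum of $\phi(\pi_e)$ over its outgoing edges. Let $Z(\tau)$ be the product of the $Z_C$ along $\tau$.

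**Proposition 2 (corrected representation theorem).** *Let $\phi:L\to(0,1]$ satisfy (R). In each of the following probabilistic models, $\delta\succeq_{lmax(lmin)}\delta'$ if and only if $EU(\delta)\geq EU(\delta')$.*

*(a) Same graph. Choose any positive probability distribution at each chance node, and let $P(\tau)$ be the product of the probabilities along $\tau$. Give the leaf of $\tau$ the utility $w(\tau)/P(\tau)$. For the probabilities $\phi(\pi_e)/Z_C$, this utility is $Z(\tau)\,\phi(u_\tau)$.*

*(b) Utilities $\phi(u)$. Give each chance edge the probability $\phi(\pi_e)/b$ and each leaf the utility $\phi(u)$. At each chance node, send the remaining probability to a new leaf of utility 0.*

*(c) The model of [8], provided that $Z(\tau)$ is the same for all trajectories of the tree. Keep the graph, with probabilities $\phi(\pi_e)/Z_C$ and utilities $\phi(u)$.*

*The same equivalence holds for $\succeq_{lmin(lmax)}$ if the model is built from $DT^{inv}$ and each numerical utility $U$ is then replaced with $\phi(1)-U$.*

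Model (a) can keep the graph and the probabilities of [8], and it identifies the missing factor $Z(\tau)$. Model (b) uses the standard device of an absorbing outcome. It is local, so it turns a possibilistic MDP into a stochastic MDP with one more state per stage. Case (c) covers one-stage problems in which all acts share one possibility distribution over the states, which is the setting of [3].

**Example 2.** In Example 1, $V(\delta)=2$ and $V(\delta')=1.1$. Model (b) gives $EU(\delta)=1$ and $EU(\delta')=0.55$, in agreement with $\delta\succ_{lmax(lmin)}\delta'$.

## 5. Efficiency and dynamic programming

We recall two properties of a criterion $\succeq$ on a DT, following [8].

- *Strict monotonicity.* Let $\delta,\delta'$ be policies at one child of a chance node, and let $\delta''$ specify policies at its other children. Write $\delta+\delta''$ for the combined policy at the chance node. Then $\delta\succeq\delta'$ if and only if $\delta+\delta''\succeq\delta'+\delta''$.
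- *Pareto efficiency.* If $\delta_N\succeq\delta'_N$ at every decision node $N$ reached by both policies, strictly at one of them, then $\delta\succ\delta'$.

The next statement recovers Propositions 1 and 2 of [8].

**Proposition 3.** *On every possibilistic DT, the two criteria of Section 2.2 are complete, transitive, strictly monotonic and Pareto efficient. They refine $u_{opt}$ and $u_{pes}$ respectively, in the sense that they preserve every strict preference of these utilities.*

By Proposition 2(b), ordinary backward induction [9] computes lexicographically optimal policies. In the optimistic case, after dropping the constant factor $1/b$, the recursion for an MDP is

$$V^*(s)=\max_{a}\sum_{s'}\phi\big(\pi(s'\mid s,a)\big)\,V^*(s').$$

Here $s'$ ranges over the successors of $(s,a)$, and $V^*(s)=\phi(u(s))$ at final states. The arithmetic must be exact. With the map (1), each value has at most $(h+1)(h+2)^l$ digits in base $M+1$. This bound is polynomial in $h$ for a fixed scale, but exponential in $l$.

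**Remark 1 (padding).** A real trajectory has the line $(0,\dots,0)$ only if the tree contains edges of possibility 0. One could then tie this line with a blank. The proofs of Propositions 1 and 2 still apply, once such trajectories receive weight 0 and their leaves receive numerical utility 0 (in $DT^{inv}$ for the pessimistic case). Strict monotonicity, however, is false under this reading: the lists $(1,1)$ and $(1,1),(0,0)$ are tied, and cease to be tied after an edge of possibility 1.

Section 4.1 of [8] also mentions preferring the shorter list when it is a prefix of the longer one. In the pessimistic case this agrees with our blanks. In the optimistic case it contradicts both the padding and the strict monotonicity stated in [8]. For lines $x\succ y\succ z$, it prefers $\{x\}$ to $\{x,y\}$ but $\{x,y,z\}$ to $\{x,z\}$. We therefore do not follow it.

## 6. Conclusion

For a finite scale and a finite horizon, the two lexicographic criteria of [8] are represented by sums of products, and one inequality used twice proves it. Condition (R) is the hypothesis of that inequality written multiplicatively. The sums become expected utilities if one rescales the leaves or adds an absorbing outcome, whereas local normalization alone is not enough. We leave open whether exact lexicographic optimization in finite-horizon MDPs is possible in polynomial time when the scale is part of the input.

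## Appendix. Proofs of propositions

For $g=0$, the following lemma is the classical encoding of leximax by rapidly increasing weights (see [3,5]). The margin $g$ is what allows it to be applied to its own conclusion.

**Lemma.** *Let $X$ be a totally ordered set, $m\geq1$ an integer and $g\geq0$. Let $f:X\to[0,\infty)$ satisfy*

$$f(x)>m\,f(y)+g\quad\text{whenever }x>y.$$

*If $A,B\in X^m$ and $A\succ_{lmax}B$, then $\sum_i f(A_i)>\sum_i f(B_i)+g$.*

*Proof.* Sort both lists in decreasing order and delete their common prefix. The remainders begin with elements $x>y$. Since $f$ is nonnegative and increasing, the remainder of $A$ contributes at least $f(x)$ and that of $B$ at most $m f(y)$. ∎

### Proof of Proposition 1

*Trajectories.* Take for $X$ the scale $L$ in reverse order, with $f=-\log\phi$, $m=h+1$ and $g=\log M$. The hypothesis of the lemma is the logarithm of (R). Moreover, $\tau\succ_{lmin}\tau'$ over $L$ means $\tau'\succ_{lmax}\tau$ over $X$. The lemma then gives $-\log w(\tau')>-\log w(\tau)+\log M$, that is,

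$$\tau\succ_{lmin}\tau'\ \Longrightarrow\ w(\tau)>M\,w(\tau').\tag{2}$$

*Policies.* Now take for $X$ the lines up to permutation, ordered by $\succ_{lmin}$, together with the blank, which receives weight 0. Take $f=w$, $m=M$ and $g=0$. The hypothesis of the lemma is (2), together with $w(\tau)>0$. Pad every policy to length $M$, which changes no comparison. The lemma gives

$$\delta\succ_{lmax(lmin)}\delta'\ \Longrightarrow\ V(\delta)>V(\delta').$$

If neither policy is strictly preferred, their sorted lists coincide, so they are tied and have equal values. This proves the first equivalence.

*Pessimistic case.* The map $\alpha\mapsto1-\alpha$ sends $(1-\pi_1,\dots,1-\pi_h,u_\tau)$ to the line of $\tau$ in $DT^{inv}$. Being order-reversing, it exchanges leximin with leximax and reverses the preference, both for vectors and for lists of vectors. The top blank becomes the bottom blank. Hence

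$$\delta\succeq_{lmin(lmax)}\delta'\text{ in }DT\iff\delta'\succeq_{lmax(lmin)}\delta\text{ in }DT^{inv},\tag{3}$$

and the second equivalence follows from the first. ∎

### Proof of Proposition 2

Model (b) is well defined, because a chance node has at most $b$ original edges, each of probability at most $1/b$. A trajectory $\tau\in\delta$ contributes $w(\tau)$ to $EU(\delta)$ in model (a), $w(\tau)/M$ in model (b), and $w(\tau)/Z(\tau)$ in model (c). The new leaves of model (b) contribute nothing. In each case, $EU=\kappa V$ for a constant $\kappa>0$ that does not depend on the policy. The pessimistic construction likewise gives $EU=\phi(1)-\kappa V^{inv}$. Proposition 1 concludes the proof. ∎

### Proof of Proposition 3

We have $u_{pes}=1-u_{opt}^{inv}$, where $u_{opt}^{inv}$ is computed in $DT^{inv}$. By this identity and (3), it suffices to treat the optimistic criterion.

*Refinement.* The first number examined in the comparison is the least entry of the best line. This number is $u_{opt}(\delta)$.

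*Completeness and transitivity.* With $\phi$ given by (1), the criterion is represented by the real-valued function $V$.

*Strict monotonicity.* For two policies and a node $N$ reached by both, let $d(N)$ be the difference of the values of their restrictions to $N$. At a chance node $C$ with children $N_e$, distributivity gives

$$d(C)=\sum_e\phi(\pi_e)\,d(N_e),\tag{4}$$

where every coefficient is positive. If the policies differ only below one child $N_e$, then $d(C)$ has the sign of $d(N_e)$.

*Pareto efficiency.* By hypothesis, $d\geq0$ at all decision nodes reached by both policies, and $d(N)>0$ at one of them. Both policies follow the path from the root to $N$. Going up this path, $d$ is unchanged at each decision node, since both policies make the same choice there. It stays positive at each chance node by (4), since both policies reach all its children. Hence $d>0$ at the root. ∎
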